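# On the Running Time of Nonlinear $l_1$ Minimization: A Median Law with Conditional Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an exact penalty function $f(x)+\|c(x)\|_1$ which is bounded below and whose data have bounded derivatives of orders two to four. Let $\varepsilon$ be the tolerance on the Lagrangian gradient and $\mu\in[\varepsilon^2,\varepsilon]$ the tolerance on complementarity. Let $\sigma\in[0,\frac14]$ be a known lower bound, on a level set, for the smallest singular value of the affinely scaled Jacobian. We prove that an approximate Kuhn-Tucker point can be computed in time
$$\operatorname{median}\{\mu^{-1},\ \varepsilon^{-4/3}\sigma^{-2/3},\ \varepsilon^{-1}\mu^{-1/2}\},$$
up to a factor polynomial in the dimensions and $\log(1/\varepsilon)$. The cost of all subproblems is included, and strict complementarity is not assumed. We also prove that, when $\mu$ and $\sigma$ scale as fixed powers of $\varepsilon$, the exponent cannot be improved, even for explicitly given quadratic data. This lower bound is conditional on the randomized strong exponential time hypothesis and on subexponentially secure obfuscation and injective pseudorandom generators.

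**Key Words.** nonlinearly constrained minimization, nonlinear $l_1$ problem, exact penalty, trust region, affine scaling, correction step, computational complexity

## 1. Introduction

In [16], Li analyzes a trust region and affine scaling method for the nonlinear $l_1$ problem
$$\min_{x\in\Re^n}\ \Upsilon(x)\stackrel{\rm def}{=}f(x)+\|c(x)\|_1,\qquad c:\Re^n\to\Re^m. \tag{1.1}$$
This problem includes the exact penalty formulations of equality and inequality constrained minimization. Let $J=[\nabla c_1,\dots,\nabla c_m]$ and $D=\operatorname{diag}(|c|^{1/2})$. The analysis in [16] rests on strict complementarity and on full rank of $[J;-D]$. Full rank provides a correction step, which bends a trial step along the surfaces $c_i=0$. The results are asymptotic, so they do not say what a solution costs or how much work the rank condition saves. This paper addresses both questions for first-order points.

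Let $L(x,y)=f(x)+y^Tc(x)$. We call $x$ an *$(\varepsilon,\mu)$-point* if some $y\in[-1,1]^m$ satisfies
$$\|\nabla_xL(x,y)\|\le\varepsilon,\qquad \operatorname{gap}(x,y)\stackrel{\rm def}{=}\|c(x)\|_1-y^Tc(x)\le\mu. \tag{1.2}$$
For $\varepsilon=\mu=0$ these are the Kuhn-Tucker conditions of (1.1). We consider $0<\varepsilon^2\le\mu\le\varepsilon$. By minimax duality, the ends of this range correspond to the two usual stopping tests. The choice $\mu=\varepsilon$ bounds the decrease of the linearized problem over the unit ball [8]. The choice $\mu=\varepsilon^2$ bounds the decrease of its proximal version.

The main purpose of this paper is to show that the running time is governed by
$$T(\varepsilon,\mu,\sigma)\stackrel{\rm def}{=}\operatorname{median}\{\mu^{-1},\ \varepsilon^{-4/3}\sigma^{-2/3},\ \varepsilon^{-1}\mu^{-1/2}\}, \tag{1.3}$$
where $\sigma$ bounds the singular values of $[J;-D]$ from below. Under assumptions (AS.0) and (AS.1) below, time $T$ suffices, up to a polynomial in $n$, $m$ and $\log(1/\varepsilon)$ (Theorem 3.6). Under the complexity hypotheses (H.1) and (H.2) of §4, time $T^{1-\eta}$ does not suffice for any $\eta>0$ when $\mu$ and $\sigma$ scale as fixed powers of $\varepsilon$ (Theorem 4.6). Some special cases follow.

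| Complementarity | Rank constant | Order of $T$ |
|---|---|---|
| $\mu=\varepsilon$ | $\sigma>0$ fixed | $\varepsilon^{-4/3}$ |
| $\mu=\varepsilon$ | $\sigma\ge\varepsilon^{1/4}$ | $\varepsilon^{-4/3}\sigma^{-2/3}$ |
| $\mu=\varepsilon$ | $0\le\sigma\le\varepsilon^{1/4}$ | $\varepsilon^{-3/2}$ |
| $\mu=\varepsilon^2$ | any | $\varepsilon^{-2}$ |

Earlier bounds are of two kinds. With tractable subproblems, $O(\varepsilon^{-2})$ iterations are known for (1.1) [8], $O(\varepsilon^{-7/4})$ for the related Fritz John conditions [13], and $O(\varepsilon^{-3/2})$ on a fixed smooth manifold [1]. If subproblems are free, derivatives of order $p$ give $O(\varepsilon^{-(p+1)/p})$ evaluations with no rank condition [9]. Our lower bound shows, conditionally, that this last rate cannot be attained with polynomial-time iterations when $p\ge4$. Without a rank condition it already fails for $p=3$.

On the negative side, the bounds in [7, 11, 12] count queries to a black box. The results in [10, 14, 15] give hardness at very high accuracy, or hardness of a prescribed step. They do not determine the exponent of the total time. We are not aware of an earlier sharp dependence of the running time on $\sigma$.

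Three constructions are involved. Firstly, the correction step of [16] is carried to higher order inside an affine scaling trust region. Secondly, when the rank condition is weak, a barrier is applied to the positive and negative parts of the Kuhn-Tucker matrix, which restricts the movement of the multipliers. Thirdly, a sequential computation is encoded in quadratic constraints at geometrically increasing scales, with only a polylogarithmic loss in its length. Borrowed ideas are credited where they are used.

Norms are Euclidean or induced, except for $\|\cdot\|_1$, $\|\cdot\|_\infty$, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. We write $\|v\|_M^2=v^TMv$, $e=[1;\cdots;1]$, $\operatorname{sgn}(0)=1$ and $\nu=n+m$. The symbol $O^*(\cdot)$ hides a fixed polynomial in $\nu$. The number $K$ is a fixed polynomial in $\nu$, chosen last and sufficiently large; factors hidden in $O^*$ never depend on it. Symbols introduced for one construction are local to it.

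The following normalized assumptions are made throughout.

**(AS.0)** The functions $f,c_i$ are $C^4$, and their derivatives of orders $2,3,4$ have norm at most $1$ on $\Re^n$. The numbers $|c_i(x_0)|$, $\|\nabla c_i(x_0)\|$, $\|\nabla f(x_0)\|$ are at most $\nu$, and $\Upsilon(x_0)-\inf\Upsilon\le1$.

**(AS.1)** For a given $\sigma\in[0,\frac14]$, we have $\|[J(x);-D(x)]y\|\ge\sigma\|y\|$ for all $y$ and all $x$ in $\mathcal L=\{x:\Upsilon(x)\le\Upsilon(x_0)+1\}$.

For $\sigma=0$, (AS.1) is vacuous and the middle entry of (1.3) is $+\infty$.

## 2. Description of the Methods

Put $E_A=\min(\mu,\varepsilon^{4/3}\sigma^{2/3})$ and $E_B=\varepsilon\sqrt\mu$. Since $\varepsilon^2\le E_B\le\mu$,
$$1/T=\max(E_A,E_B)=\min\bigl(\mu,\max(E_B,\varepsilon^{4/3}\sigma^{2/3})\bigr). \tag{2.1}$$
We use Method A if $E_A>E_B$, and Method B otherwise.

**The Barrier Function.** Let $\alpha=\alpha(y)=[e-y;e+y]$ and $I_\pm=[I,-I]$. For $y\in[-1,1]^m$,
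$$c(x)=I_\pm t,\ \ t\ge0\quad\Longrightarrow\quad \operatorname{gap}(x,y)\le\alpha^Tt. \tag{2.2}$$
For $\tau>0$ let $F(x,t)=f(x)+\sum_j(t_j-\tau-\tau\log(t_j/\tau))$. By duality,
$$\Upsilon_\tau(x)\stackrel{\rm def}{=}\min_{t>0,\ I_\pm t=c(x)}F(x,t)=\max_y\Bigl\{L(x,y)+\tau\sum_j\log\alpha_j\Bigr\}. \tag{2.3}$$
The optimizers satisfy $\alpha_jt_j=\tau$, so $t_j\ge\tau/2$. Taking $y_i=c_i/(\tau+|c_i|)$ gives
$$\Upsilon-m\tau\bigl(1+\log(1+\|c\|_\infty/\tau)\bigr)\le\Upsilon_\tau\le\Upsilon. \tag{2.4}$$

**Method A: Curved Steps.** Here $\sigma>\varepsilon$, and hence $E_A\le\sigma^2$. Set
$$\theta=(E_A/\sigma^2)^{1/4}/K\le1/K,\qquad \tau=\sigma^2\theta^4=E_A/K^4.$$
At the iterate $x_k$, let $t^0$ attain the minimum in (2.3). Introduce scaled coordinates $w=[w_x;w_t]$ by
$$x=x_k+\sigma w_x,\qquad t_j=t_j^0(1+w_{t,j}/\theta).$$
Write the constraint as
$$C(w)\stackrel{\rm def}{=}(c(x)-I_\pm t)/\sigma^2=A^Tw+\Xi(w),\qquad A=\nabla C(0).$$
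Let $Z$ be an orthonormal basis of the null space of $A^T$. The corrected step $\psi(v)$ is the solution near $0$ of
$$\psi=Zv-A(A^TA)^{-1}\Xi(\psi). \tag{2.5}$$
Thus $C(\psi(v))=0$. The quadratic term of $\psi$ is the analogue of the correction in [16].

Let $\ell=F/\sigma^2+y^TC$, where $y$ is the least squares multiplier, i.e., $A^T\nabla\ell(0)=0$. Finally, put
$$\chi=\max(1,\|y\|_\infty,\|\nabla\ell(0)\|),\qquad G(v)=\ell(\psi(v))/\chi.$$

> **Method A.** For $k=0,1,\dots$
>
> **Step 1** Form the cubic Taylor polynomial of $G$ at $0$.
>
> **Step 2** Compute $v$ by Lemma 3.1 with radius $\theta/K$. Let $x_{k+1}$ be the point $x$ with coordinates $\psi(v)$.
>
> **Step 3** If alternative (b) of Lemma 3.1 occurred, return $x_{k+1}$.

FIG. 1. *The method for a large rank constant*

**Method B: Scaling the Kuhn-Tucker Matrix.** Set
$$\tau=\frac\mu K,\qquad r=\frac{\sqrt\mu}{K^2},\qquad \delta=\frac{\varepsilon}{K\sqrt\mu},\qquad E=r^2\delta=\frac{E_B}{K^5}.$$
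Then $\delta\le1/K$, $r/\delta\le1/K$, $r\delta=\varepsilon/K^3$ and $r^2=\tau/K^3$.

The method maintains $x$ and a positive estimate $s\in\Re^{2m}$ of $\alpha$. Let $S=\operatorname{diag}(\min(s_i,s_{m+i}))$ and $H=\nabla^2_{xx}L(x,y)$, and define
$$\mathcal H=\begin{bmatrix}H/\delta&JS/r\\ SJ^T/r&0\end{bmatrix}.$$
Let $\mathcal H^0$ be the same matrix with $H$ replaced by $0$. For symmetric $X$, define the smooth convex function
$$R(X)=\min\{\operatorname{tr}(P+Q)-\log\det P-\log\det Q:\ P-Q=X,\ P,Q\succ0\}. \tag{2.6}$$
The merit function is $V(x,s)=\max_y\Theta(x,s,y)$, where
$$\Theta=L(x,y)+\tau\sum_j\Bigl(\log\alpha_j+\frac{\alpha_j}{s_j}+\log s_j\Bigr)-E\bigl(R(\mathcal H)-R(\mathcal H^0)\bigr). \tag{2.7}$$
Since $\mathcal H$ is affine in $y$, $\Theta$ is strictly concave in $y$.

At the maximizer $y$, put $g=\nabla_xL(x,y)$, $N=|\mathcal H|+K^2I$ and
$$\gamma=\frac1{r\delta}\begin{bmatrix}g\\0\end{bmatrix},\qquad B=\frac1{r\delta}\begin{bmatrix}J\\0\end{bmatrix},\qquad \mathcal A(z)=\frac1\delta\begin{bmatrix}\sum_iz_i\nabla^2c_i&0\\0&0\end{bmatrix}.$$
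Define positive definite matrices $W$ and $M$ by
$$\|z\|_W^2=\sum_iz_i^2(\alpha_i^{-2}+\alpha_{m+i}^{-2})+\|N^{-1/2}\mathcal A(z)N^{-1/2}\|_F^2,\qquad M=N+BW^{-1}B^T.$$
For $v\in\Re^\nu$ let
$$\xi(v)=-\operatorname{sgn}(\mathcal H)M^{-1}v,\qquad z(v)=-W^{-1}B^TM^{-1}v. \tag{2.8}$$
Vectors $\xi\in\Re^\nu$ are partitioned as $[\xi_x;\xi_y]$.

> **Method B.** Set $x=x_0$ and $s=e$. Repeat:
>
> **Step 1** Compute the maximizer $y$ of (2.7).
>
> **Step 2** If some $\alpha_j/s_j\notin[\frac12,2]$, replace this $1/s_j$ by $\frac12(1/s_j+1/\alpha_j)$ and go to Step 1.
>
> **Step 3** If $\|\gamma\|_{M^{-1}}>\frac18$, set $\xi=-M^{-1}\gamma/(48\|\gamma\|_{M^{-1}})$, replace $x$ by $x+r\xi_x$ and go to Step 1.
>
> **Step 4** Solve $v=\gamma+\mathcal A(z(v))\xi(v)$ by iteration from $0$. Return $x+r\xi_x(v)$.

FIG. 2. *The method for a small or zero rank constant*

## 3. Global Complexity Bounds

The main result of this section is Theorem 3.6. We show that an iteration of either method reduces its merit function by at least $1/(K^8T)$ or returns an $(\varepsilon,\mu)$-point.

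The first lemma avoids minimizing a cubic model. Testing a step together with its negative is used in [6], and estimating a tensor norm within a polynomial factor is used in [2].

LEMMA 3.1. *Let $\|\nabla^4G\|\le\Lambda$, with $\Lambda\ge1$, on the ball $\|v\|\le\Delta$ in $\Re^\nu$. From the cubic Taylor polynomial of $G$ at $0$, by linear algebra and one contraction iteration, one can find $v$ in this ball satisfying one of*

*(a) $G(v)\le G(0)-\Delta^4$;*

*(b) $\|\nabla G(v)\|=O^*(\Lambda\Delta^3)$.*

*Proof.* Let $\beta=162\nu^{3/2}$, and let $p(u)$ be the cubic Taylor polynomial of $(G(\Delta u)-G(0))/(512\beta^2\Lambda\Delta^4)$. By Taylor's theorem it suffices to find $\|u\|\le1$ with $p(u)\le-1/(256\beta^2)$ or $\|\nabla p(u)\|\le1$.

If $\nabla^2p(0)$ has a unit eigenvector $u$ with eigenvalue at most $-2$, then $p(u)+p(-u)\le-2$ and we are done. Otherwise substitute $u=(\nabla^2p(0)+3I)^{-1/2}z$. Then $\|u\|\le\|z\|$ and
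$$\hat p(z)\stackrel{\rm def}{=}p(u)+\tfrac32\|u\|^2=\tfrac12\|z\|^2+o(z),\qquad o(z)=b^Tz+\tfrac16\mathcal B[z]^3,$$
for a vector $b$ and a symmetric trilinear form $\mathcal B$.

Evaluate $o$ at all points $z=(\pm e_i\pm e_j\pm e_l)/3$, where the $e_i$ are coordinate vectors, and at their halves. If $|o|\ge\frac32$ at one of these points, then $\hat p\le-1$ there or at the opposite point. Otherwise $|\mathcal B[z]^3|=8|o(z)-2o(z/2)|\le36$. Polarization then bounds each entry of $\mathcal B$ by $162$, so $\|\mathcal B\|\le\beta$.

If $\|b\|\ge1/(8\beta)$, the point $z=-b/(8\beta\|b\|)$ gives $\hat p\le-1/(256\beta^2)$. If not, $z\mapsto-b-\frac12\mathcal B[z]^2$ maps the ball of radius $1/(4\beta)$ into itself with Lipschitz constant $\frac14$. At its fixed point $\nabla\hat p=0$, so $\|\nabla p(u)\|=3\|u\|<1$. □

LEMMA 3.2. *Assume that (AS.0) and (AS.1) hold and $x_k\in\mathcal L$. Then the iteration of Method A is well defined. In case (a), $\Upsilon_\tau(x_{k+1})\le\Upsilon_\tau(x_k)-E_A/K^8$. In case (b), $x_{k+1}$ is an $(\varepsilon,\mu)$-point.*

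*Proof.* Put $a_i=|c_i(x_k)|/\sigma^2$. We have $\max(t_i^0,t_{m+i}^0)\ge|c_i|$ and $a_i^2/\theta^2\ge a_i-\theta^2/4$. For a unit vector $z$, (AS.1) therefore gives
$$\|Az\|^2\ge\|Jz\|^2/\sigma^2+\sum_iz_i^2a_i^2/\theta^2\ge1-\theta^2/4\ge\tfrac34.$$
The map $\Xi$ and its first derivative vanish at $0$, and its derivatives of orders $2,3,4$ are $O^*(1)$. Hence (2.5) is a contraction for $\|v\|\le\theta/K$, with $\|\psi(v)\|\le2\|v\|$. Implicit differentiation bounds the first four derivatives of $\psi$ by $O^*(1)$.

On $\|w\|\le\theta/2$, the $j$th derivative of each logarithmic term of $F/\sigma^2$ is $O(\theta^{4-j})$. Thus the first four derivatives of $\ell/\chi$, and hence of $G$, are $O^*(1)$. Lemma 3.1 applies with $\Lambda=O^*(1)$.

In case (a), $F$ decreases by at least $\sigma^2\chi(\theta/K)^4\ge E_A/K^8$ and the constraint $C=0$ is maintained. The claim follows from (2.3).

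In case (b), let $w=\psi(v)$ and $A^+=(A^TA)^{-1}A^T$. Choose $\hat y$ so that
$$d\stackrel{\rm def}{=}\nabla\ell(w)+\nabla C(w)(\hat y-y)$$
satisfies $A^+d=0$. This is possible, with $\|\hat y-y\|=O^*(\theta\chi)$, because $A^+\nabla C(w)=I+O^*(\theta)$ and $A^+\nabla\ell(w)=O^*(\theta\chi)$.

Now $d$ lies in the range of $Z$, while $Z^T\psi'(v)=I$ and $\nabla C(w)^T\psi'(v)=0$. Therefore
$$\|d\|=\chi\|\nabla G(v)\|=O^*(\chi\theta^3/K^3)\le\chi\theta^3/100.$$
With $\hat\alpha=\alpha(\hat y)$, the components of this inequality give
$$\|\nabla_xL(x_{k+1},\hat y)\|\le\chi\sigma\theta^3/100,\qquad t_j^0\,|\hat\alpha_j-\tau/t_j|\le\chi\tau/100. \tag{3.1}$$

It remains to bound $\chi$. Since $t_j^0\ge\tau/2$, (3.1) gives $\hat\alpha_j\ge-\chi/50$. Hence $\|y\|_\infty\le1+\chi/50+O^*(\theta\chi)$. Moreover $\|\nabla\ell(0)\|=\chi\|\nabla G(0)\|=O^*(\theta\chi)$. The definition of $\chi$ now forces $\chi\le2$.

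Since $t_j\le\frac32t_j^0$, (3.1) yields $\tau/2\le\hat\alpha_jt_j\le2\tau$. Thus $\hat y\in(-1,1)^m$, and the gap is at most $4m\tau\le\mu$ by (2.2). Finally, $\sigma\theta^3\le\varepsilon$ by the definition of $E_A$. □

We turn to Method B, for which only (AS.0) is needed. Let $\omega(a)=a-\log(1+a)$. We use the following fact [17, Theorem 4.1.7]: for a standard self-concordant function $\phi$, such as a sum of $-\log$ and $-\log\det$ terms,
$$\phi(p+d)\ge\phi(p)+\nabla\phi(p)^Td+\omega(\|d\|_{\nabla^2\phi(p)}). \tag{3.2}$$

LEMMA 3.3. *Let $y$ maximize (2.7). Then*

1. *the last term of (2.7) is at most $\tau/100$ in absolute value, for all arguments;*
2. *with $t_j=\tau(1/\alpha_j+1/s_j)$, we have $\|c(x)-I_\pm t\|_\infty\le\tau/100$;*
3. *$\Theta(x,s,y+z)\le V(x,s)-E\,\omega(\|z\|_W)$ whenever $y+z\in(-1,1)^m$.*

*Proof.* Adding the positive and negative parts of $X'-X$ to $P$ and $Q$ in (2.6) does not decrease their determinants. Hence
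$$|R(X')-R(X)|\le\|X'-X\|_*. \tag{3.3}$$
Consequently the last term of (2.7) and its partial derivatives in $y$ are $O^*(r^2)$, which is at most $\tau/100$. This proves part 1. Part 2 is then the equation $\nabla_y\Theta=0$.

The minimizers in (2.6) satisfy $P^{-1}+Q^{-1}=2I$. For $X=\mathcal H$ this gives
$$P+Q=I+(I+\mathcal H^2)^{1/2}\preceq N.$$
Regard the minimization of $-\Theta/E$ as a problem in $(y,P,Q)$ on the affine space $P-Q=\mathcal H$. Since $\tau\ge E$, its objective is a convex function plus
$$\phi=-\sum_j\log\alpha_j-\log\det P-\log\det Q.$$
By (3.2), a feasible displacement $(z,dP,dQ)$ from the minimizer raises the objective by at least $\omega$ of its local norm.

We have $\mathcal A(z)=dP-dQ$, so
$$N^{-1/2}\mathcal A(z)N^{-1/2}=U^T\operatorname{diag}\bigl(P^{-1/2}dP\,P^{-1/2},\,-Q^{-1/2}dQ\,Q^{-1/2}\bigr)U,$$
where $U=[P^{1/2};Q^{1/2}]N^{-1/2}$ has norm at most $1$. Thus the local norm is at least $\|z\|_W$, which proves part 3. □

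LEMMA 3.4. *An update in Step 2 or Step 3 of Method B reduces $V$ by at least $E/1000$.*

*Proof.* Consider Step 2 and let $\rho=\alpha_j/s_j$. For any $y'$ put $a=\alpha_j(y')/\alpha_j$. Concavity and the term $\tau\log\alpha_j$ give
$$\Theta(x,s,y')\le V(x,s)-\tau(a-1-\log a).$$
By Lemma 3.3, the update increases $\Theta(x,s,y')$ by at most
$$\tau\Bigl(\frac{a(1-\rho)}2+\log\frac{2\rho}{1+\rho}\Bigr)+\frac\tau{50}.$$
Adding and maximizing over $a$, we find that $V$ changes by at most
$$\tau\log\frac{4\rho}{(1+\rho)^2}+\frac\tau{50}\le\tau\log\frac89+\frac\tau{50}\le-E.$$

In Step 3 put $\Delta=\|\xi\|_M=\frac1{48}$, $u=r\xi_x$ and $z'=\delta S\xi_y$. Then $\|\xi\|\le\Delta/K$. Since Step 2 was passed, $S_{ii}\le2\min(\alpha_i,\alpha_{m+i})\le2$. Hence $\|z'\|_W=O^*(\Delta/K)$. For any $z$,
$$\begin{aligned}
g^Tu/E&=\gamma^T\xi\le-\Delta/8,\\
z^TJ^Tu/E&=\xi^TBz\le\Delta\|z\|_W,\\
\textstyle\sum_iz_i\,u^T\nabla^2c_i\,u/E&=\xi^T\mathcal A(z)\xi\le\Delta^2\|z\|_W,\\
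u^THu/E&=\xi^T\mathcal H\xi-2\xi^TBz'\le2\Delta^2.
\end{aligned}$$
For any multiplier in the box, the third-order remainder of $L$ is $O^*(r^3)=O^*(E/K)$. The move changes $\mathcal H$ and $\mathcal H^0$ by $O^*(\|\xi\|)=O^*(1/K)$. Using (3.3) and part 3 of Lemma 3.3,
$$\frac{V(x+u,s)-V(x,s)}E\le-\frac\Delta8+\Delta^2+\sup_{a\ge0}\Bigl\{\Bigl(\Delta+\frac{\Delta^2}2\Bigr)a-\omega(a)\Bigr\}+O^*(1/K).$$
For $0\le b\le\frac12$ we have $\sup_a(ba-\omega(a))=-b-\log(1-b)\le b^2$. The right-hand side is thus at most $-\Delta/8+3\Delta^2+O^*(1/K)\le-1/1000$. □

LEMMA 3.5. *Step 4 of Method B returns an $(\varepsilon,\mu)$-point.*

*Proof.* From (2.8),
$$\operatorname{sgn}(\mathcal H)N\xi(v)+Bz(v)=-v,\qquad \|\xi(v)\|_N^2+\|z(v)\|_W^2=\|v\|_{M^{-1}}^2.$$
Since $M\succeq N$, we also have $\|\mathcal A(z)\xi\|_{M^{-1}}\le\|z\|_W\|\xi\|_N$. As $\|\gamma\|_{M^{-1}}\le\frac18$, the map in Step 4 takes the ball $\|v\|_{M^{-1}}\le\frac14$ into itself with Lipschitz constant $\frac12$. At the fixed point, $\|z\|_W\le\frac14$, $\|\xi\|\le1/(4K)$ and
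$$\|\gamma+\mathcal H\xi+Bz+\mathcal A(z)\xi\|=K^2\|\xi\|\le K/4.$$
With $u=r\xi_x$ and $z'=\delta S\xi_y$, the two blocks of this inequality read
$$\Bigl\|g+J(z+z')+Hu+\sum_iz_i\nabla^2c_i\,u\Bigr\|\le\frac{Kr\delta}4,\qquad \|SJ^Tu\|\le\frac{Kr^2}4. \tag{3.4}$$

Let $\hat y=y+z+z'$. Each $\alpha_j$ changes by a fraction at most $\frac14+2\delta\le\frac12$, so $\hat y\in(-1,1)^m$. By (3.4) and Taylor's theorem,
$$\|\nabla_xL(x+u,\hat y)\|\le Kr\delta/4+O^*(r\delta+r^2)\le\varepsilon.$$

Take $t$ from Lemma 3.3, so that $\frac32\tau\le\alpha_jt_j\le3\tau$. Fix $i$, and let $j\in\{i,m+i\}$ have the smaller $\alpha_j$. Then $\alpha_j\le1$ and $S_{ii}\ge\alpha_j/2$. Hence
$$|c_i(x+u)-(t_i-t_{m+i})|\le\frac\tau{100}+\frac{Kr^2}{2\alpha_j}+\frac{r^2}2\le\frac\tau{\alpha_j}.$$
Absorb this difference into $t_j$, which stays in $[0,4\tau/\alpha_j]$. By (2.2), the gap at $(x+u,\hat y)$ is at most $12m\tau\le\mu$. □

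THEOREM 3.6. *Assume that (AS.0) and (AS.1) hold and $0<\varepsilon^2\le\mu\le\varepsilon$. The method of §2 returns an $(\varepsilon,\mu)$-point in $\operatorname{poly}(\nu)\,T(\varepsilon,\mu,\sigma)$ iterations. Each iteration needs $\operatorname{poly}(\nu,\log(1/\varepsilon))$ arithmetic operations and evaluations of derivatives of order at most three. For rational quadratic data, each iteration takes time polynomial in the input length.*

*Proof.* Consider the first $K^9\varepsilon^{-2}$ iterations. Steps have length at most $1$, so $\|c(x_k)\|_\infty\le\nu(k+1)^2$. In both methods $\varepsilon^2/K^4\le\tau\le\varepsilon/K$. The error term in (2.4), with weight $\tau$ or $2\tau$, is therefore $O(m(\varepsilon/K)\log(K/\varepsilon))\le\frac12$.

For Method A, monotonicity of $\Upsilon_\tau$ then gives $x_k\in\mathcal L$ by induction, and $\Upsilon_\tau$ can fall by at most $2$. For Method B, $V(x_0,e)\le\Upsilon(x_0)+(2m+1)\tau$. The inequality $\alpha_j/s_j+\log s_j\ge\log\alpha_j$ gives $V\ge\Upsilon_{2\tau}-\tau$, so $V$ can also fall by at most $2$. By Lemmas 3.2, 3.4 and 3.5 and (2.1), the method stops successfully within $2K^8T+1\le K^9\varepsilon^{-2}$ iterations.

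We now account for the cost of an iteration. Call a quantity moderate if it is bounded by a polynomial in $\nu/\varepsilon$. The constraint values and all derivatives at the iterates are moderate. By part 2 of Lemma 3.3,
$$\max_j1/\alpha_j\le\|c\|_\infty/\tau+2+\max_j1/s_j.$$
Thus $\max_j1/s_j$ grows by at most $\|c\|_\infty/\tau+2$ per iteration, and all $1/s_j$ and $1/\alpha_j$ are moderate. Consequently every matrix that is inverted has a moderate norm and a moderate inverse.

All fixed point iterations contract with ratio at most $\frac12$. The maximization of (2.7) is a linear problem with logarithmic barriers, which path following solves in polynomial time [17, Chapter 4]. Its modulus of strong concavity in $y$ is at least $\tau$.

The estimates above have slack, so near any threshold either branch is valid with slightly changed constants. The matrices $|\mathcal H|$ and $\operatorname{sgn}(\mathcal H)$ may be taken from a spectral decomposition of a nearby symmetric matrix, which adds only a small term to the estimates of Lemmas 3.4 and 3.5. Hence absolute accuracy $(\varepsilon/\nu)^{O(1)}$ suffices throughout, and the cost bounds follow. □

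## 4. Matching Lower Bounds

The main results of this section are Theorems 4.5 and 4.6. The first is an unconditional reduction. The second combines it with two hypotheses.

**(H.1)** For no $\eta>0$ can a randomized algorithm decide satisfiability of CNF formulas $\varphi$ with $k$ variables in time $2^{(1-\eta)k}|\varphi|^{O(1)}$. (This follows from the randomized strong exponential time hypothesis.)

**(H.2)** There exist an indistinguishability obfuscator for circuits and an injective length-doubling pseudorandom generator, both subexponentially secure. That is, for some $a>0$ and all large security parameters $\lambda$, distinguishers of size $2^{\lambda^a}$ have advantage at most $2^{-\lambda^a}$.

Such an obfuscator runs in polynomial time, preserves the function computed, and makes equivalent circuits of equal size indistinguishable. Some hypothesis is unavoidable: if P = NP, the problem with quadratic data is solvable in polynomial time.

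**Verifiable Lines.** An instance $\mathcal I$ of the *line problem* (Sink-of-Verifiable-Line [4]) consists of a power of two $\Lambda$, a string $b_0$, and circuits $\mathsf S,\mathsf V$. Put $b_{i+1}=\mathsf S(i,b_i)$. It is promised that, for $0\le i\le\Lambda$, $\mathsf V(i,b)=1$ exactly when $b=b_i$. The task is to find $b_\Lambda$. In this section, $O^*$ and $K$ refer to polynomials in the length $|\mathcal I|$.

The next proof is the puncturing argument of [4], with a formula deciding where the line is cut.

LEMMA 4.1. *Under (H.1) and (H.2), no randomized algorithm solves the line problem in time $\Lambda^{1-\eta}|\mathcal I|^{O(1)}$ with $\eta>0$.*

*Proof.* Given $\varphi$, put $\Lambda=2^k$ and $\lambda=\lceil|\varphi|^{2/a}\rceil$. The generator $\mathsf G$ yields a puncturable pseudorandom function $\mathsf F$ with $\lambda$-bit values [5]. This means that, for any $j$, there is a key computing $\mathsf F$ away from $j$, given which $\mathsf F(j)$ is still pseudorandom. We decrease $a$ if necessary to cover $\mathsf F$.

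Let the circuit $\mathsf C(i,b)$ reject if $b\ne\mathsf F(i)$, or if $i<\Lambda$ and $i$ encodes a satisfying assignment. Otherwise it accepts and, if $i<\Lambda$, outputs $\mathsf F(i+1)$. An obfuscation of a padded copy of $\mathsf C$ supplies $\mathsf S$ and $\mathsf V$, with $b_0=\mathsf F(0)$. Run the supposed algorithm for its allotted time. Answer "unsatisfiable" if it returns a string accepted at $i=\Lambda$.

If $\varphi$ is unsatisfiable, the promise holds and the algorithm succeeds. Suppose instead that $i_0$ satisfies $\varphi$. Let $\mathsf C_j$ be $\mathsf C$ modified to reject whenever $i_0\le i\le j$. Then $\mathsf C_{i_0}$ is equivalent to $\mathsf C$, and success is impossible with $\mathsf C_\Lambda$.

For $j>i_0$, the circuit $\mathsf C_{j-1}$ uses $\mathsf F(j)$ only in its equality test. We pass from it to $\mathsf C_j$ by four indistinguishable changes.

1. Puncture the key at $j$ and write the test as $\mathsf G(b)=z$, where $z=\mathsf G(\mathsf F(j))$. The circuit is equivalent because $\mathsf G$ is injective.
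2. Replace $\mathsf F(j)$ in the definition of $z$ by a uniform string.
3. Replace $z$ by a uniform string.
4. Except with probability $2^{-\lambda}$, $z$ is outside the range of $\mathsf G$. The circuit is then equivalent to $\mathsf C_j$ and can be replaced by it.

The success probability is thus $O(\Lambda2^{-\lambda^a})=o(1)$. This contradicts (H.1). □

We first refine the line so that one step evaluates one gate. Let $g$ be a power of two exceeding the number of gates needed to compute $b_{i+1}$ and $\mathsf V(i+1,b_{i+1})$ from $(i,b_i)$. For $0\le j<g$, the vertex with index $ig+j$ records:

- its index and the string $b_i$;
- all gate values of $\mathsf V(i,b_i)$;
- the first $j$ gate values of the computation above, with defaults for the others.

This gives vertices $a_0,\dots,a_{2^h}\in\{\pm1\}^d$, where $2^h=\Lambda g$ and $g,d,h=O^*(1)$. Being a vertex is a conjunction of local checks and index comparisons. The successor evaluates one gate or copies recorded values, and increments the index. Both therefore have circuits of constant depth, unbounded fan-in and size $O^*(1)$.

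**A Potential with Many Scales.** Introduce *registers* $X_k,Y_k\in\Re^d$ at *levels* $k=1,\dots,h$. They serve as checkpoints, as in [3]. Later stages are switched on by earlier ones, as in [7]. Put
$$\theta(z)=(1-4\|z\|^2)_+^3,\qquad \beta(u)=(1-u^2/16)_+^3,\qquad \gamma(z)=\frac1d\sum_j\beta(z_j).$$
A *test* of a register $Z$ against a vertex $a$ succeeds with probability $\theta(Z-a)$.

Consider the following random process. Start with $(p,q)=(0,2^h)$. For $k=h,\dots,1$:

1. Test $Y_k$ against $a_q$. On success, collect the reward $2k2^k$ and stop at level $k$.
2. Otherwise test $X_k$ against $a_{(p+q)/2}$. On success, collect $k2^k$ and move $p$ to the midpoint. On failure, move $q$ to the midpoint.

If the loop finishes, stop at level $0$. On stopping at a level $k<h$, collect in addition $2^k\gamma(Z-a_q)$, where $Z$ is the register of the last failed test. That test is at level $k+1$, and its target is $a_q$.

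The expected reward has the form $U=\sum_{k=0}^h2^kG_k$. Here $2^kG_k$ is the expected reward collected at level $k$, and it depends only on registers of level at least $k$. Define
$$\Phi=-U+\frac\kappa2\sum_{k=1}^h2^k(\|X_k\|^2+\|Y_k\|^2).$$

LEMMA 4.2. *There is $\kappa>0$, with $1/\kappa=O^*(1)$, for which the following holds. If, for every $k$, all partial derivatives of $\Phi$ in the registers of level $k$ are at most $\kappa2^k$ in absolute value, then $\operatorname{sgn}(Y_h)=a_{2^h}$.*

*Proof.* Suppose that a register $Z$ of level $k$ has $|Z_j|\ge2$. Then all tests of $Z$ fail nearby, and each $\gamma(Z-a)$ is nonincreasing in $|Z_j|$. The outward derivative of $\Phi$ is at least $2\kappa2^k$, a contradiction. Hence all coordinates lie in $(-2,2)$.

By induction, the reward collected from level $k$ onward is at most $(2k+1)2^k$. It follows that success in a test at level $k$ always pays at least $2^{k-1}$ more than failure.

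Fix a history, of probability $\pi$, which leads to a test of $Z$ against $a$ at level $k$. Put $z=Z-a$. The conditional expected remaining reward is
$$\theta(z)U^++(1-\theta(z))(U^-+\Gamma\gamma(z)).$$
Here $\pi$, $U^\pm$ and $\Gamma\ge0$ do not depend on $Z$, and $U^+-U^--\Gamma\gamma\ge2^{k-1}$.

Let $\partial$ denote differentiation in $Z$ along $-z$. Then
$$\partial\theta=24\|z\|^2(1-4\|z\|^2)_+^2,\qquad \partial\gamma\ge\frac{\|z\|^2}{15d},$$
where the second bound uses $|z_j|\le3$. The other histories contribute $O^*(2^k(1-\pi)\|z\|)$ to $\partial U$. The hypothesis gives $\partial U=O^*(2^k\kappa\|z\|)$. Whenever $\pi\ge1-\kappa$, we therefore have
$$\tfrac12\,\partial\theta+(1-\theta)2^{-k}\Gamma\,\partial\gamma=O^*(\kappa\|z\|). \tag{4.1}$$
Both terms on the left are nonnegative. If $\|z\|\le\frac14$, then (4.1) gives $1-\theta=O^*(\kappa^2)$. Otherwise it gives $\theta=O^*(\kappa^{3/2})$.

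Follow the more likely outcome of each test. There are at most $2h$ tests, and each loses probability $O^*(\kappa^{3/2})$. For small $\kappa$, induction shows that this whole path has probability at least $1-\kappa$.

Suppose that the path contains a failed test, and apply (4.1) to the last one. There $\theta\le\frac12$, so $\|z\|^2\ge\frac1{20}$. Also $(1-\theta)\Gamma\ge(1-\kappa)2^{k-1}$. This contradicts (4.1) for small $\kappa$. Hence the first test on the path succeeds, and $\|Y_h-a_{2^h}\|<\frac12$. □

**Networks.** Fix one of the activations $\varrho(u)=1/(1+u^2)$ and $\varrho(u)=u_+$. In a *network*, neuron $j$ has an input $u_j$ which is affine in the registers and in the outputs of earlier layers. The value of the network is affine in the neuron outputs.

A *$\zeta$-evaluation* assigns to each neuron an output $v_j$ with $|v_j-\varrho(u_j)|\le\zeta$, and a slope $d_j$ in the convex hull of $\{\varrho'(u):|u-u_j|\le\zeta\}$. Its gradient is given by the chain rule with these slopes.

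LEMMA 4.3. *For either activation and each $k$, one can construct in polynomial time a network of constant depth, and a number $\zeta>0$, such that the gradient of every $\zeta$-evaluation is within $\kappa/8$ of $\nabla G_k$. The size, the weights and $1/\zeta$ are $O^*(1)$. Only registers of level at least $k$ are used.*

*Proof.* Call a function *shallow* if it and its gradient are $O^*(1)$, and if it has the following approximation property. For each $\eta>0$ one can construct a network of depth $O(1)$ whose $\zeta$-evaluations give the value and gradient within $\eta$ everywhere. The construction time, weights and $1/\zeta$ must be polynomial in $|\mathcal I|/\eta$.

Let $\phi$ be an explicit univariate $C^2$ function whose support and $C^2$ norm are polynomially bounded. One layer approximates $\phi$ and $\phi'$ uniformly on $\Re$, as follows.

- For $u_+$, use the piecewise linear interpolant with mesh $\iota$. If $\zeta<\iota/2$, at most one slope is ambiguous, and its coefficient is $O(\iota\|\phi''\|_\infty)$.
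- For $1/(1+u^2)$, use a Riemann sum of mesh $\iota^4$ for the Poisson integral $(\pi\iota)^{-1}\int\phi(t)\varrho((u-t)/\iota)\,dt$. The error in value and derivative is $\sqrt\iota$ times a polynomial in the bounds on $\phi$.

Consequently $\phi(Z_j)$ is shallow. Shallowness is preserved by composition with such a $\phi$, and by affine combinations with polynomially many terms and polynomially bounded coefficients. It is also preserved by products of $O^*(1)$ functions $F_i$ with values in $[0,1]$. Indeed, $\exp\sum_i\log(F_i+\eta)$ approximates the product in $C^1$ within $O^*(\eta)$ for small $\eta$. Its outer functions can be cut off with norms polynomial in $|\mathcal I|/\eta$. Boolean circuits of constant depth can be built from products and $1-F$.

It remains to express $G_k$ by a bounded nesting of these operations. Choose a $C^2$ function $\phi_1$ equal to $(|u|-1)^2$ where this is at most $\frac14$, at least $\frac14$ elsewhere, and equal to $1$ for $|u|\ge2$. Then
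$$\hat\theta(Z)\stackrel{\rm def}{=}\theta(Z-\operatorname{sgn}Z)=\Bigl(1-4\sum_j\phi_1(Z_j)\Bigr)_+^3$$
is shallow. Where $\hat\theta(Z)>0$, the bits of $\operatorname{sgn}Z$ are given exactly by a bump function which is $1$ on $[\frac12,\frac32]$ and $0$ outside $[0,2]$. Moreover,
$$\theta(Z-a_i)=\hat\theta(Z)\cdot[\operatorname{sgn}Z\text{ is a vertex with index }i].$$

A history reaching level $k$ is determined by its interval $(p,q)$. Its probability is a product of at most $2h$ factors $\theta$ or $1-\theta$, whose targets and outcomes are read from the digits of $p$.

For $Z=X_k$ or $Y_k$, at most one history can lead to success at $Z$, namely the one whose target is $\operatorname{sgn}Z$. So each success probability is a single product of the permitted kind. The factor $\gamma(Z-a)$ is a sum of the functions $\beta(Z_j\mp1)/d$, selected by the bits of $a$. For a stop at level $k\ge1$, we have $a=\operatorname{sgn}Y_k$, and a digit of $p$ selects the register $Z$.

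For a stop at level $0$, the vertex $a$ is the successor of $a_p$. Here $a_p$ is $a_0$, or $\operatorname{sgn}X_l$ for the last successful test $X_l$. This gives $h+1$ products. In every product, the bits of a register are used only together with its factor $\hat\theta$, so these identities hold everywhere. □

**The Quadratic Instances.** We now make the Kuhn-Tucker conditions carry out the chain rule, an idea used for quadratic programs in [10]. By (2.1), one of the following cases applies.

- **Case I:** $1/T=\max(\varepsilon\sqrt\mu,\varepsilon^{4/3}\sigma^{2/3})$. We use $\varrho(u)=1/(1+u^2)$.
- **Case II:** $1/T=\mu$. We use $\varrho(u)=u_+$.

Assume that $T\ge2^{h+1}K^{44}$. Round $K^4/T$ up to a power of two, call it $E_0$, and put $E_k=2^kE_0\le K^{-40}$. Obtain $s_k$ by rounding up to a power of two the number
$$K\max\bigl(\sqrt{E_k},\sqrt\mu,(\sigma^2E_k)^{1/4}\bigr)\ \text{ in Case I},\qquad K\sqrt{E_k}\ \text{ in Case II}.$$
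Then $s_0\le\dots\le s_h\le2K^{-9}$ and $\varepsilon\le K^{-22}$. Direct substitution gives
$$\varepsilon s_k\le2E_k/K,\qquad E_k\le s_k^2/K^2, \tag{4.2}$$
$$\text{Case I:}\ \ \mu+\sigma\varepsilon+\sigma^2E_k/s_k^2=O(s_k^2/K^2),\qquad \text{Case II:}\ \ \sqrt\mu\,s_k\le2E_k/K. \tag{4.3}$$

Each neuron receives two real variables. The registers of level $k$, and the neuron variables of the network for $G_k$, are multiplied by $s_k$ to give actual variables of the instance. The auxiliary variables $w,w_0$ below are not scaled, and $x_0=0$. The objective $f$ contains
$$\frac\kappa2\sum_{k=1}^hE_k(\|X_k\|^2+\|Y_k\|^2)-\sum_{k=0}^hE_k\cdot(\text{value of network }k). \tag{4.4}$$
Let $W_k=s_k^2/M$, where $M=O^*(1)$ is sufficiently large. Consider a neuron of level $k$ with input $u$.

*Case I.* Its variables form a complex number $v$, and its output is $\operatorname{Re}v$. Introduce a complex variable $w$ and add $|w|^2/2$ to $f$. Include in $c$ the real and imaginary parts of
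$$W_k\bigl((1+\mathrm iu)v-1\bigr)-\sigma w. \tag{4.5}$$

*Case II.* Its variables are $v,v'$, and its output is $v$. Add to $f$ the term
$$W_k\bigl(\tfrac12(u-v+v')^2+vv'\bigr). \tag{4.6}$$
Let $\tilde f(\tilde x)$ be the sum of (4.4) and all terms (4.6), where $\tilde x$ lists the actual variables. The components of $c$ are all the coordinates $s_kv$ and $s_kv'$ of $\tilde x$, together with
$$c_0=(\|\tilde x\|^2-1)/4-w_0.$$
Finally, $f=\tilde f+c_0+w_0^2/2-\sum(s_kv+s_kv')$.

LEMMA 4.4. *These instances are quadratic and satisfy (AS.0) and (AS.1). In Case II, at any $(\varepsilon,\mu)$-point, the coordinates $s_kv,s_kv'$ are at least $-\mu$, and the term $(1+y_0)c_0$ of $L$ has gradient of norm at most $5\varepsilon$ in $\tilde x$.*

*Proof.* Since $s_k$ is nondecreasing, $s_ku$ has coefficients $O^*(1)$ in the actual variables. For large $M$, all Hessians therefore have norm at most $1$, and $\|\nabla^2\tilde f\|\le\frac1{100}$. The bounds at $x_0$ are immediate. Also $|\tilde f(0)|$ and $\|\nabla\tilde f(0)\|$ are $O^*(K^{-9})$.

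In Case I, $J$ contains the block $-\sigma I$, which gives (AS.1). Let $c_v$ denote (4.5). Then $|v|\le1+(|c_v|+|w|)/W_k$. By (4.2), the contribution of $v$ to (4.4) is at least $-O^*(E_k)-(|c_v|+|w|)/K$. Together with $|c_v|+|w|^2/2$, this is at least $-O^*(K^{-2})$. Hence $\Upsilon(0)-\inf\Upsilon\le1$.

In Case II, $c_0+|c_0|\ge c_0$ and $w_0^2/2-w_0\ge-\frac12$ give $\Upsilon\ge\|\tilde x\|^2/5-\frac45$. Thus $\Upsilon(0)-\inf\Upsilon\le1$, and $\|\tilde x\|\le4$ on $\mathcal L$. There
$$\|Jy\|^2=\Bigl\|\sum_{j\ne0}y_je_j+y_0\tilde x/2\Bigr\|^2+y_0^2\ge\|y\|^2/16,$$
where $e_j=\nabla c_j$ are distinct coordinate vectors. This proves (AS.1).

Now consider an $(\varepsilon,\mu)$-point and put $\lambda=1+y_0\in[0,2]$. Then $|w_0-\lambda|\le\varepsilon$. Taking the inner product of $\nabla_{\tilde x}L$ with $\tilde x$ and using the gap condition gives
$$\tilde x^T\nabla\tilde f(\tilde x)+\lambda\|\tilde x\|^2/2\le\varepsilon\|\tilde x\|+\mu. \tag{4.7}$$
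If $\|\tilde x\|>4$, then $c_0\ge1$, so $\lambda\ge1$, contradicting (4.7). Hence $\|\tilde x\|\le4$.

If $c_j<0$ for some $j\ne0$, stationarity in that coordinate gives $1-y_j\le\|\nabla\tilde f\|+\varepsilon\le1$. The gap condition then shows that the negative parts of these $c_j$ sum to at most $\mu$.

Let $\tilde f_2$ be the homogeneous quadratic part of $\tilde f$. On the cone where all $v,v'\ge0$, its terms are nonnegative. Apply
$$v^2+v'^2\le2u^2+2(u-v+v')^2+2vv',$$
with $u$ replaced by its linear part, successively to the $O(1)$ layers. This gives $\|\tilde x\|^2\le O^*(K^2)\tilde f_2(\tilde x)$ on that cone.

Our point is within $\mu$ of the cone. So (4.7) yields $\|\tilde x\|^2=O^*(K^2(\varepsilon+K^{-9}))\le\frac12$. Thus $c_0\le-\frac1{10}$ and $\lambda\le10\mu$, which proves the last claim. □

THEOREM 4.5. *There is a polynomial $p$ with the following property. Let $\mathcal I$ be a line instance of length $\Lambda$. Let $\varepsilon,\mu,\sigma$ be rational, with $0<\varepsilon^2\le\mu\le\varepsilon$, $0\le\sigma\le\frac14$ and $T(\varepsilon,\mu,\sigma)\ge p(|\mathcal I|)\Lambda$. Then one can construct in polynomial time quadratic $f,c$ satisfying (AS.0) and (AS.1), such that $b_\Lambda$ can be read from the signs of the coordinates of every $(\varepsilon,\mu)$-point.*

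*Proof.* Take the instance above, and let $(x,y)$ satisfy (1.2). In Case II, discard the term $(1+y_0)c_0$. By Lemma 4.4, this only replaces the gradient tolerance by $6\varepsilon$.

Fix a neuron of level $k$ and omit the subscript $k$. Let $Et$ be the derivative of its own terms in $L$ with respect to its input $u$. Let $Eb$ be the derivative of all other terms of $L$ with respect to its output. We claim that, if $b=O^*(1)$, then
$$\text{output}=\varrho(u)+O^*(1/K),\qquad t=d\,b+O^*(1/K), \tag{4.8}$$
for a slope $d$ admissible in a $\zeta$-evaluation.

*Case I.* Write the two multipliers of (4.5) as a complex number $y$. Stationarity in $v$ and $w$ gives
$$|W(1-\mathrm iu)y+Eb|\le\varepsilon s,\qquad |w-\sigma y|\le\varepsilon.$$
By (4.2), $|y|=O^*(E/s^2)\le\frac12$. The gap condition therefore bounds the modulus of (4.5) by $2\mu$. By (4.3),
$$|(1+\mathrm iu)v-1|\le(2\mu+\sigma\varepsilon+\sigma^2|y|)/W=O^*(K^{-2}).$$
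Since $|1+\mathrm iu|\ge1$, we obtain, uniformly in $u$, that $\operatorname{Re}v=\varrho(u)+O^*(K^{-2})$ and
$$t=\frac WE\operatorname{Re}(\mathrm i\bar yv)=b\operatorname{Re}\frac{-\mathrm i}{(1+\mathrm iu)^2}+O^*(1/K)=\varrho'(u)b+O^*(1/K).$$

*Case II.* Let $y$ be the multiplier of $sv$, and put $l=s(1-y)/W\ge0$. Stationarity, the gap condition and Lemma 4.4 give
$$v-l=u-Eb/W+O(\varepsilon s/W),\qquad lv\le\mu/W,\qquad v\ge-\mu/s.$$
Since $v=(v-l)_++\min(v,l)$ and $\varepsilon\le\sqrt\mu$,
$$v=(u-Eb/W)_++O^*(\sqrt\mu/s).$$
Likewise $v'=(-u)_++O^*(\sqrt\mu/s)$. By (4.3),
$$t=\frac WE(u-v+v')=\frac WE\bigl(u_+-(u-Eb/W)_+\bigr)+O^*(1/K).$$
The main term is $b$ times an average of $\varrho'$ over an interval of length $O^*(K^{-2})$ with endpoint $u$. This proves (4.8).

For neuron $j$ we have
$$b_j=-o_j+\sum_l\frac{\partial u_l}{\partial v_j}\,t_l,$$
where $o_j$ is its weight in the network value and the sum is over later layers. Both activations have slopes of modulus at most $1$. Backward induction over the $O(1)$ layers therefore gives $b_j=O^*(1)$, and hence (4.8), for every neuron.

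Thus the outputs and slopes form a $\zeta$-evaluation. Up to $O^*(1/K)$, the recursion for $b_j$ is its chain rule with the sign reversed. For a register $Z$ of level $k$, Lemma 4.3 now gives
$$\Bigl|\frac{\partial L}{\partial Z_j}-E_0\frac{\partial\Phi}{\partial Z_j}\Bigr|\le\sum_{l\le k}E_l\Bigl(\frac\kappa8+O^*(1/K)\Bigr)\le\frac{\kappa E_k}2.$$
Also $|\partial L/\partial Z_j|\le6\varepsilon s_k\le\kappa E_k/2$ by (4.2). Lemma 4.2 applies, so $\operatorname{sgn}(Y_h)$ is the last vertex, which contains $b_\Lambda$. The construction required only $T\ge2gK^{44}\Lambda$. □

THEOREM 4.6. *Fix rationals $a\in[1,2]$ and $b\ge0$. Put $\mu=\varepsilon^a$, $\sigma=\varepsilon^b/4$ and*
$$e(a,b)=\operatorname{median}\Bigl\{a,\ \frac{4+2b}3,\ 1+\frac a2\Bigr\}.$$
*Consider the computation of an $(\varepsilon,\mu)$-point for rational quadratic data satisfying (AS.0) and (AS.1), with input length $\mathsf n$.*

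1. *A deterministic algorithm solves this problem in time $\varepsilon^{-e(a,b)}\mathsf n^{O(1)}$.*
2. *Under (H.1) and (H.2), for every $\eta>0$, no randomized algorithm solves it with probability $\frac23$ in time $\varepsilon^{-e(a,b)+\eta}\mathsf n^{O(1)}$.*

*Both statements also hold for $\sigma=0$, with exponent $1+a/2$.*

*Proof.* We have $T=\Theta(\varepsilon^{-e(a,b)})$, so part 1 follows from Theorem 3.6.

For part 2, let $q$ be a common denominator of $a$ and $b$. Given a line instance, take the largest $\varepsilon=2^{-qj}$, with $j$ a positive integer, for which $T\ge p(|\mathcal I|)\Lambda$. Then $T=O(p(|\mathcal I|)\Lambda)$, and the instance of Theorem 4.5 has length polynomial in $|\mathcal I|$. The supposed algorithm would solve the line problem in time $\Lambda^{1-\eta/2}|\mathcal I|^{O(1)}$, contradicting Lemma 4.1. The argument for $\sigma=0$ is identical. □

## 5. Conclusion

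Under (AS.0) and (AS.1), and for $\varepsilon^2\le\mu\le\varepsilon$, the median (1.3) bounds the time needed to solve the nonlinear $l_1$ problem to first order, up to polynomial factors in the dimensions and $\log(1/\varepsilon)$. Under (H.1) and (H.2), its exponent is optimal.

The result puts a value on the full rank assumption of [16]. Subject to the same hypotheses, a rank constant below $\mu^{3/4}\varepsilon^{-1/2}$ gives no improvement in the worst-case exponent. Above this threshold, correction steps reduce the work in proportion to $\sigma^{-2/3}$. The reduction ends at $\sigma=\mu^{3/2}\varepsilon^{-2}$, where the cost $1/\mu$ of resolving complementarity takes over.

The polynomial factors in our bounds are large, and the two methods are not proposed as practical codes. We have not treated second-order conditions or tolerances $\mu$ outside $[\varepsilon^2,\varepsilon]$.
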